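# A Short Existence Proof for Local Upper Bounds Based on Ordering Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eichfelder and Ulus proved that, for a closed pointed solid convex cone $K\subseteq\mathbb R^q$ and a finite stable set $N$ in the interior of a $K$-box, the maximal elements of the closure of the search region form a local upper bound set. We give a short, self-contained proof of this theorem. In place of the closure of the search region, we maximize over an explicit closed set that does not involve the lower corner of the box. The defining properties then follow from one observation, applied twice. The proof does not use stability, and finiteness of $N$ can be weakened to closedness of $N+K$. For simplicial cones and finite $N$, we also recover the finiteness and uniqueness of the local upper bound set.

*Keywords:* multiobjective optimization, local upper bound, ordering cone, search region

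*MSC:* 90C29, 90C26

## 1. Introduction

This paper is concerned with a simple proof of the existence of local upper bound sets with respect to (w.r.t.) a closed pointed solid convex cone $K$.

An algorithm for a multiobjective problem typically maintains a finite set $N$ of objective vectors inside a box. Further nondominated points need only be sought in the *search region*, the part of the open box outside $N+K$. A local upper bound set describes this region as a union of open boxes, the *search zones*, none of which contains another.

For the nonnegative orthant, Klamroth, Lacour and Vanderpooten [4] construct such sets algorithmically. For general cones, Eichfelder and Ulus [3, Theorem 3.16] show that the maximal elements of the closure of the search region form a local upper bound set. Their proof combines the following parts:

- two topological statements about that closure [3, Lemma 3.15];
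- a reformulation of the definition [3, Lemma 3.10];
- results on maximal elements from [5];
- an argument by contradiction, taken from the proof of [3, Lemma 3.11], which shows that no search zone is empty.

The later proofs known to us follow the same route. Eichfelder and Hoff adapt it to the orthant in [1], and to more general initial sets in [2, Theorem 3.8]. The definition in [2] allows empty zones, and these are excluded separately in [2, Proposition 3.13]. Warnow [6, Lemma 2.13] treats general cones and more general initial sets. He uses [3, Lemma 3.15] and removes the maximal elements with empty zones from the set, so his lemma does not assert that all maximal elements can be kept.

We prove the full statement of [3, Theorem 3.16] by maximizing over a different set: all points below the upper corner of the box that no point of $N$ strictly dominates. Membership in this set can be read off from the order. Hence we need neither the lemmas on the closure nor the reformulation of the definition, and there is no separate case $N=\emptyset$. The closure of the search region enters only in the last step.

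The ingredients have precedents. For the orthant, [4, Proposition 2.6] characterizes local upper bounds as the maximal points that are not strictly dominated. We take this characterization, with the lower corner omitted, as the construction. Moving a point towards the upper corner, and comparing zones by a passage to the limit, both occur in [3, Lemmata 3.11 and 3.10]. Our contribution is the shorter argument that results from this choice of set.

Section 2 contains the notation and one standard fact, with its proof. In Section 3 we recall the definition, prove the existence theorem, and then consider simplicial cones and local lower bounds. Section 4 concludes the paper.

## 2. Basic definitions and preliminaries

Throughout, $K\subseteq\mathbb R^q$ is a closed convex cone that is pointed, $K\cap(-K)=\{0\}$, and solid, $\operatorname{int}(K)\neq\emptyset$. We write
$$x\le y \;:\Leftrightarrow\; y-x\in K,\qquad x<y \;:\Leftrightarrow\; y-x\in\operatorname{int}(K).$$
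The relation $\le$ is a partial order and is preserved under limits. Since $K+\operatorname{int}(K)\subseteq\operatorname{int}(K)$, each of $x\le y<z$ and $x<y\le z$ implies $x<z$.

A point $u$ of a set $M$ is *maximal* if $u\le y\in M$ implies $y=u$. We denote the set of these points by $\max(M)$. A set is *stable* if no two distinct points of it are comparable.

We fix a $K$-box $B:=\{z\in\mathbb R^q\mid a\le z\le b\}$ with nonempty interior. Then
$$\operatorname{int}(B)=\{z\in\mathbb R^q\mid a<z<b\},$$
and in particular $a<b$.

The next lemma is the classical domination property; see [5, Section 3.2]. We include the usual scalarization proof for completeness.

**Lemma 2.1.** *If $D\subseteq\{b\}-K$ is closed, then $D\subseteq\max(D)-K$.*

*Proof.* The convex hull of the unit vectors in $K$ is compact, and it does not contain $0$ because $K$ is pointed. Separating it strictly from $0$ and rescaling, we obtain $w\in\mathbb R^q$ with $w^\top k\ge\|k\|$ for all $k\in K$.

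Let $x\in D$. The set $D\cap(\{x\}+K)$ is nonempty and closed. It is bounded, since its points $y$ satisfy $\|y-x\|\le w^\top(y-x)\le w^\top(b-x)$. Let $u$ maximize $w^\top y$ over this set. If $u\le y\in D$, then $y$ also belongs to the set, so $\|y-u\|\le w^\top(y-u)\le0$. Thus $x\le u\in\max(D)$. □

## 3. Local upper and lower bounds

### 3.1. Definition of local upper bounds

The following is [3, Definition 3.5], except that we do not require $N$ to be finite or stable.

**Definition 3.1.** Let $N\subseteq\operatorname{int}(B)$. The *lower search region* for $N$ and the *lower search zone* for $u\in\mathbb R^q$ are
$$s(N):=\operatorname{int}(B)\setminus(N+K),\qquad c(u):=\{z\in\operatorname{int}(B)\mid z<u\}.$$
A set $U\subseteq B$ is a *local upper bound set given $N$ w.r.t. $K$* if

1. $s(N)=\bigcup_{u\in U}c(u)$,
2. $c(u)\not\subseteq c(v)$ for all $u,v\in U$ with $u\ne v$.

The set over which we maximize is
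$$D(N):=\{x\in\mathbb R^q\mid x\le b\text{ and there is no }n\in N\text{ with }n<x\}.$$
It equals $(\{b\}-K)\setminus(N+\operatorname{int}(K))$, so it is closed and contains $s(N)$.

### 3.2. Existence in the general case

If $N$ is finite, then $N+K$ is closed. Hence the next theorem contains [3, Theorem 3.16]. For the orthant, closedness of $N+K$ is also the assumption on $N$ in [2, Theorem 3.8].

**Theorem 3.2.** *Let $N\subseteq\operatorname{int}(B)$ be such that $N+K$ is closed. Then $\max(\operatorname{cl}(s(N)))$ is a local upper bound set given $N$ w.r.t. $K$, and it equals $\max(D(N))$.*

*Proof.* Put $D:=D(N)$ and $U:=\max(D)$. By Lemma 2.1, $D\subseteq U-K$. Since $N+K$ is closed, we have the following observation:
$$\text{if }x\le b\text{ and }x\notin N+K,\text{ then }x+t(b-x)\in D\text{ for some }t\in(0,1).\tag{1}$$
Indeed, this point is $\le b$ for all $t\in(0,1)$, and it lies outside $N+K$ for small $t$.

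*Position of $U$.* Let $u\in U$. Either $u\in N+K$, or (1) and the maximality of $u$ force $u=b$. In both cases $a<u\le b$. Thus $U\subseteq B$, and $c(u)$ contains the open line segment from $a$ to $u$. In particular,
$$u\in\operatorname{cl}(c(u))\quad\text{for all }u\in U.\tag{2}$$

*Condition 1.* Let $z\in s(N)$. Then $z<b$, so (1) and $D\subseteq U-K$ give $u\in U$ with $z<z+t(b-z)\le u$. Hence $z\in c(u)$. Conversely, let $z\in c(u)$ with $u\in U$. No $n\in N$ satisfies $n\le z$, as this would give $n<u$, contrary to $u\in D$. Hence $z\in s(N)$.

*Condition 2.* If $u,v\in U$ and $c(u)\subseteq c(v)$, then (2) gives $u\le v$. So $u=v$ by maximality.

*Identification of $U$.* By (2), condition 1 and the closedness of $D$,
$$U\subseteq\operatorname{cl}(s(N))\subseteq D\subseteq U-K.$$
The points of $U$ are maximal in $D$, hence also in $\operatorname{cl}(s(N))$. Every other point of $\operatorname{cl}(s(N))$ lies below one of them and is therefore not maximal. Thus $U=\max(\operatorname{cl}(s(N)))$. □

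**Remark 3.3.** The set $D(N)$ does not involve $a$. So the local upper bound set of Theorem 3.2 is the same for every lower corner $a$ that satisfies $a<b$ and $a<n$ for all $n\in N$.

The next example shows why $N$ has to stay away from the lower boundary of the box.

**Example 3.4.** Let $K=\mathbb R^2_+$, $a=(0,0)^\top$, $b=(1,1)^\top$ and $N=\{(0,\tfrac12)^\top\}$, so that $N\not\subseteq\operatorname{int}(B)$. Then $\max(D(N))=\{(0,1)^\top,(1,\tfrac12)^\top\}$. The first of these points has an empty zone and does not belong to $\operatorname{cl}(s(N))$.

### 3.3. Finiteness and uniqueness for simplicial cones

We now turn to the special polyhedral cones of [3, Section 3.3]. The following result is known. It is obtained in [3, Theorems 3.24 and 3.25, Corollary 3.26] by reduction to the orthant, for which we refer to [4] and [2, Section 3.3]. We use the same reduction, but derive the orthant case directly from Theorem 3.2.

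**Corollary 3.5.** *Let $K=\{z\in\mathbb R^q\mid Az\in\mathbb R^q_+\}$ with $A\in\mathbb R^{q\times q}$ nonsingular, and let $N\subseteq\operatorname{int}(B)$ be finite. Then $U:=\max(D(N))$ is finite and is the only local upper bound set given $N$ w.r.t. $K$. Moreover, $AU$ is the local upper bound set given $AN$ w.r.t. $\mathbb R^q_+$ in the box $AB$.*

*Proof.* The map $z\mapsto Az$ is a linear homeomorphism that takes $K$ onto $\mathbb R^q_+$. It therefore matches boxes, search regions, search zones and local upper bound sets for the two cones. So it suffices to prove finiteness and uniqueness for $K=\mathbb R^q_+$.

For $u\in U$ and each index $i$, we have $u_i\in\{b_i\}\cup\{n_i\mid n\in N\}$. Otherwise $u_i$ could be increased slightly without leaving $D(N)$. Hence $U$ is finite.

Let $V$ be any local upper bound set. Then $V\subseteq D(N)$, since $n<v$ with $n\in N$ and $v\in V$ would give $n\in c(v)\subseteq s(N)$ (cf. [6, Lemma 2.11]). By Lemma 2.1, $V\subseteq U-K$.

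Fix $u\in U$. By (2), there are $z^k\in c(u)\subseteq s(N)$ with $z^k\to u$. Choose $v^k\in V$ and $u^k\in U$ with $z^k<v^k\le u^k$. As $U$ is finite, we may pass to a subsequence on which $u^k$ is constant. This constant is $\ge u$ and hence equals $u$. Thus $v^k\le u$ and $v^k\to u$.

Passing to a further subsequence, we may assume that $\{i\mid v^k_i<u_i\}$ does not depend on $k$. Then, for all large $k$, we have $v^1\le v^k$ and so $c(v^1)\subseteq c(v^k)$. Condition 2 gives $v^k=v^1$ for these $k$, and therefore $u=v^1\in V$.

We have shown $U\subseteq V$. Finally, each $v\in V$ satisfies $v\le u$ for some $u\in U\subseteq V$, and condition 2 gives $v=u$. Hence $V=U$. □

### 3.4. Local lower bounds

A local lower bound set w.r.t. $K$ is a local upper bound set w.r.t. $-K$, with the roles of $a$ and $b$ exchanged; see [3, Definition 3.28, Remark 3.29]. Theorem 3.2 applied to $-K$ thus gives the following. If $N\subseteq\operatorname{int}(B)$ and $N-K$ is closed, then the minimal elements of $\operatorname{cl}(\operatorname{int}(B)\setminus(N-K))$ form a local lower bound set. They coincide with the minimal elements of $(\{a\}+K)\setminus(N-\operatorname{int}(K))$.

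## 4. Conclusion

We obtained the existence theorem of Eichfelder and Ulus from the domination property and the single observation (1), applied to the set $D(N)$. The proof covers every closed pointed solid convex cone and every set $N$ in the interior of the box for which $N+K$ is closed. For simplicial cones and finite $N$, the same description gives finiteness and uniqueness. For other polyhedral cones, both properties can fail, as shown in [3, Example 3.13, Remark 3.14].
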